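# Local nonsingularity and complementarity problems over pointed cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua, Lin and Yi proved that a complementarity problem over a symmetric cone has a unique solution when its transformation is continuously differentiable and uniformly nonsingular. We extend this theorem to continuous transformations on arbitrary finite-dimensional pointed closed convex cones, and remove the uniform constant. We consider the subproblems posed on translated faces of the cone, under all constant perturbations. These have unique, locally bounded solutions exactly when they have locally bounded feasible points and every point has a neighborhood containing at most one solution of each. For symmetric and polyhedral cones, both boundedness requirements can be omitted. If the local uniqueness property also holds along a sequence of Tikhonov-type regularizations, there is at most one solution without any feasibility or growth assumption. Over a symmetric cone, this covers every continuous transformation that is uniformly nonsingular near each point, however fast the constants decay.

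## 1. Introduction

Let $\mathbb E$ be a Euclidean space of dimension $n$. Let $K\neq\{0\}$ be a closed convex cone in $\mathbb E$ that is *pointed*, meaning $K\cap(-K)=\{0\}$, and let $K^\sharp$ be its dual cone. For a **continuous** transformation $f:K\to\mathbb E$, the problem $\mathrm{NCP}_K(f)$ asks for an $x$ with

$$x\in K,\qquad f(x)\in K^\sharp,\qquad \langle x,f(x)\rangle=0. \tag{1}$$

These assumptions on $K$ and $f$ are in force throughout. Given $b\in K$ and a face $F$ of $K$, the *subproblem $(b,F)$ of $f$* asks for an $x$ with

$$x\in b+F,\qquad f(x)\in F^\sharp,\qquad \langle x-b,f(x)\rangle=0. \tag{2}$$

All dual cones are taken in $\mathbb E$. A point satisfying the first two conditions of (2) is called *feasible*. Problem (1) is the subproblem $(0,K)$. On the nonnegative orthant, a subproblem fixes some variables and places lower bounds on the others.

A transformation $f$ has the **GUS**-property if $\mathrm{NCP}_K(f+q)$ has exactly one solution for every $q\in\mathbb E$. On the orthant, Megiddo and Kojima [16] characterized this property through a homeomorphism. Gale and Nikaido [7] and Kojima and Saigal [12] drew global conclusions from the principal minors of the Jacobian, and Moré [18] examined when feasibility implies solvability.

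For nonpolyhedral cones, the usual hypotheses compare the values of $f$ at all pairs of points; see [17] for symmetric cones and [13] for homogeneous cones. The result closest to ours is Theorem 5.1 of Chua, Lin and Yi [1]. It gives the GUS-property when $K$ is symmetric and $f$ is continuously differentiable and **uniformly nonsingular** in the sense of Chua and Yi [2]. Sznajder, Gowda and Tao [21] showed that the converse fails. The recent theorem of Ma and Sun [15], which identifies the Aubin property with strong regularity over $C^2$-cone reducible sets, gives uniqueness near a reference solution.

This paper passes from local to global uniqueness on every pointed cone, without differentiability. There are three main conclusions.

1. **Local uniqueness** (Definition 3.2) and **bounded feasibility** of the subproblems (Definition 4.2) imply that (1) has exactly one solution (Theorem 5.1). Imposed on every $f+q$, these conditions are necessary and sufficient for all subproblems to have unique, locally bounded solutions. On symmetric and polyhedral cones, plain feasibility suffices (Theorem 5.2).
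2. The GUS-property holds if a local modulus of nonsingularity at $x$ is at least $\omega(\|x\|)$, where $\omega$ is positive and continuous and $\int_0^\infty\omega=\infty$ (Corollary 5.1). The case of a symmetric cone and constant $\omega$ already strictly contains Theorem 5.1 of [1].
3. If local uniqueness holds for $f$ and for a sequence of regularizations $f+t_kA$ with $t_k\downarrow0$, then (1) has at most one solution, with no condition at infinity (Theorem 5.3). Suitable linear maps $A$ exist for every $K$, and the identity is one for symmetric cones.

Section 2 collects background material. Section 3 introduces the local properties and compares them with uniform nonsingularity. Section 4 derives a priori bounds, which Section 5 uses to prove the main theorems. Section 6 records a remaining question.

## 2. Convex cones and Euclidean Jordan algebras

We use the following standard facts about faces [20, Section 18]. Faces of $K$ are pointed closed convex cones, and a face of a face is a face. Each $u\in K$ lies in the relative interior of exactly one face, denoted $F(u)$, which is the smallest face containing $u$. If $u\in F\setminus\operatorname{ri}F$, then $\dim F(u)<\dim F$. A nonzero face does not contain $0$ in its relative interior. Finally,

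$$u\in F,\quad s\in F^\sharp,\quad\langle u,s\rangle=0\quad\Longrightarrow\quad s\perp F(u), \tag{3}$$

because $F\cap s^\perp$ is a face containing $u$.

Since $K$ is pointed, we may fix $d\in\mathbb E$ such that

$$\langle d,u\rangle\ge\|u\|\qquad\forall u\in K.$$

Then $q+Rd\in K^\sharp$ whenever $\|q\|\le R$.

A *complementary pair* of a closed convex cone $G$ is a pair $(u,s)\in G\times G^\sharp$ with $\langle u,s\rangle=0$. By Moreau's decomposition, these pairs are exactly $(\Pi_Gz,\Pi_Gz-z)$ with $z\in\mathbb E$, where $\Pi_G$ is the Euclidean projector onto $G$.

When $K$ is symmetric, we regard it as the cone of squares of a Euclidean Jordan algebra with unit $e$, so that $K^\sharp=K$. We need the following properties of the quadratic representation $P_a$ [6, Chapters II–IV]. For $a,x\in\operatorname{int}K$, the map $P_a$ is a self-adjoint automorphism of $K$, and

$$P_{a^2}=P_a^2,\qquad P_{a^{-1}}=P_a^{-1},\qquad (P_ax)^{-1}=P_a^{-1}x^{-1},\qquad P_{P_ax}=P_aP_xP_a .$$

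If $a=\sum a_ic_i$ is a spectral decomposition and $u=\sum u_ic_i+\sum_{i<j}u_{ij}$ is the corresponding Peirce decomposition, then

$$P_au=\sum a_i^2u_ic_i+\sum_{i<j}a_ia_ju_{ij}. \tag{4}$$

**Definition 2.1.** The faces of $K$ *form a closed family* if every sequence of faces has a subsequence $F_k$ converging to a face $F$. Convergence means that every point of $F$ is a limit of points $u_k\in F_k$, and that every cluster point of a sequence $v_k\in F_k$ lies in $F$.

*Remark 2.1.* Polyhedral cones have this property, since they have finitely many faces. So do symmetric cones. Their faces are the sets $P_c(K)=\{u\in K:P_cu=u\}$ with $c^2=c$ (see [9]). These elements $c$ form a compact set, and $c_k\to c$ implies $P_{c_k}(K)\to P_c(K)$.

## 3. Local nonsingularity property

We first recall the hypothesis used in [1], allowing it to be restricted to a subset.

**Definition 3.1.** Let $K$ be symmetric. The transformation $f$ is **uniformly nonsingular** on a set $U$ if there is $\alpha>0$ such that

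$$\Big\|f(x)-f(y)+\sum d_i(x_i-y_i)c_i+\sum_{i<j}d_{ij}(x_{ij}-y_{ij})\Big\|\ge\alpha\|x-y\|$$

for all $x,y\in U$, all Jordan frames $\{c_i\}$, and all numbers $d_i,d_{ij}\ge0$.

In [1], $U$ is the whole algebra. The following two definitions are local and apply to every $K$. Neighborhoods in them are relatively open subsets of $K$.

**Definition 3.2.** The transformation $f$ has the **local uniqueness** property if every point of $K$ has a neighborhood $U$ such that, for every $q\in\mathbb E$, each subproblem of $f+q$ has at most one solution in $U$.

*Remark 3.1.* Local uniqueness is preserved when a constant is added to $f$. For $b\in K$ and a face $F$, it also passes to the transformation $u\mapsto f(b+u)$ on the cone $F$.

For a closed convex cone $G$, put

$$\Delta(G):=\{(u-u',\,s'-s):(u,s),(u',s')\text{ are complementary pairs of }G\}.$$

Let $\mathcal C$ be the closure of $\Delta(K)$. It is invariant under multiplication by real scalars.

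**Definition 3.3.** The *modulus* $\alpha_f(\bar x)$ at $\bar x\in K$ is the supremum of those $\alpha\ge0$ for which $\bar x$ has a neighborhood $U$ with

$$\|f(x)-f(y)+v\|\ge\alpha\|x-y\|\qquad\text{whenever }x,y\in U\text{ and }(x-y,v)\in\mathcal C. \tag{5}$$

The transformation $f$ is **locally nonsingular** if $\alpha_f(\bar x)>0$ for every $\bar x\in K$.

**Proposition 3.1.** *Every face $F$ satisfies $\Delta(F)\subseteq\mathcal C$. Consequently, local nonsingularity implies local uniqueness.*

*Proof.* Let $G$ be a face, let $h\in G^\sharp$, and put $G'=G\cap h^\perp$. For $z\in\mathbb E$ and $\tau>0$, the point $u_\tau=\Pi_G(z-\tau h)$ minimizes $\|u-z\|^2+2\tau\langle h,u\rangle$ over $G$. Hence

$$\|u_\tau-z\|^2+2\tau\langle h,u_\tau\rangle\le\|\Pi_{G'}z-z\|^2 .$$

Thus $u_\tau$ is bounded. Its cluster points as $\tau\to\infty$ lie in $G'$ and are no farther from $z$ than $\Pi_{G'}z$ is. Therefore $u_\tau\to\Pi_{G'}z$.

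The pair $(u_\tau,u_\tau-z+\tau h)$ is complementary for $G$. When we subtract the pairs obtained from two points $z,z'$, the term $\tau h$ cancels. It follows that $\Delta(G')\subseteq\operatorname{cl}\Delta(G)$.

If $F$ is a proper face of $G$, a nontrivial supporting hyperplane at a point of $\operatorname{ri}F$ gives such a $G'$ with $F\subseteq G'\subsetneq G$. Starting from $K$, we reach $F$ in finitely many steps. This proves the inclusion.

If $x$ and $y$ solve the subproblem $(b,F)$ of $f+q$, then $(x-y,f(y)-f(x))\in\Delta(F)\subseteq\mathcal C$. If both lie in a set $U$ on which (5) holds with $\alpha>0$, then $x=y$. ∎

On a symmetric cone, the modulus involves only the multipliers in (4). The proof rests on a standard identity for the geometric mean; see [14] for this mean on symmetric cones.

**Proposition 3.2.** *Let $K$ be symmetric. Then $\mathcal C$ is the closure of*

$$\{(u,P_au):u\in\mathbb E,\ a\in\operatorname{int}K\},$$

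*and (5) is equivalent to*

$$\|f(x)-f(y)+P_a(x-y)\|\ge\alpha\|x-y\|\qquad\forall x,y\in U,\ a\in\operatorname{int}K. \tag{6}$$

*In particular, if $f$ is uniformly nonsingular with constant $\alpha$ on a neighborhood of $\bar x$, then $\alpha_{f+tI}(\bar x)\ge\alpha$ for all $t\ge0$.*

*Proof.* For $x,y\in\operatorname{int}K$, put $\Gamma=P_{y^{-1/2}}$ and $w=\Gamma x$. The spectral decomposition of $w$ gives $e-w^{-1}=P_{w^{-1/2}}(w-e)$. Applying $\Gamma$, we obtain

$$y^{-1}-x^{-1}=\Gamma P_{w^{-1/2}}\Gamma(x-y)=P_a(x-y),\qquad a:=\Gamma w^{-1/2}\in\operatorname{int}K. \tag{7}$$

A complementary pair $(u,s)$, with $z=u-s$, is the limit as $\mu\downarrow0$ of $(u_\mu,\mu u_\mu^{-1})$, where

$$u_\mu=\tfrac12\big(z+\sqrt{z^2+4\mu e}\,\big).$$

Approximate two complementary pairs with the same $\mu$, and use (7) and $\mu P_a=P_{\sqrt\mu\,a}$. This shows that $\Delta(K)$ lies in the stated closure.

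Conversely, given $u$ and $a\in\operatorname{int}K$, put $H=P_{a^{1/2}}$ and write $Hu=p-p'$ with $(p,p')$ complementary. Then $(H^{-1}p,Hp')$ and $(H^{-1}p',Hp)$ are complementary pairs, so $(u,P_au)\in\Delta(K)$.

Thus (5) implies (6). For the reverse implication, let $x,y\in U$ and $(x-y,v)\in\mathcal C$. Take $u_k\to x-y$ and $a_k\in\operatorname{int}K$ with $P_{a_k}u_k\to v$. Choose positive $\delta_k\to0$ such that $u_k-(x-y)+\delta_ke\in K$. For large $k$, the points $y_k=y+\delta_ke$ and $x_k=y_k+u_k$ lie in $U$. Applying (6) to them and passing to the limit gives (5).

Finally, by (4), the map $tI+P_a$ multiplies the Peirce components by the nonnegative numbers $t+a_i^2$ and $t+a_ia_j$. This proves the last assertion. ∎

For smooth transformations, the modulus depends only on the Jacobian. Given a linear map $l$, put

$$\alpha(l):=\inf\{\|lu+v\|:(u,v)\in\mathcal C,\ \|u\|=1\}.$$

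We say that $l$ has the **Lipschitzian GUS**-property if it has the GUS-property and the solution of $\mathrm{NCP}_K(l+q)$ is a Lipschitz function of $q$.

**Proposition 3.3.**

(a) *If $f$ is continuously differentiable on an open set containing $K$, then $\alpha_f(\bar x)=\alpha(Jf(\bar x))$ for all $\bar x\in K$.*

(b) *If $l$ has the Lipschitzian GUS-property, then $\alpha(l)>0$.*

*Proof.* (a) As $x,y\to\bar x$, we have $f(x)-f(y)=Jf(\bar x)(x-y)+o(\|x-y\|)$. This gives $\alpha_f(\bar x)\ge\alpha(Jf(\bar x))$. Conversely, let $(u,v)\in\mathcal C$. Since $u\in\operatorname{span}K$, we can write $u=p-p'$ with $p,p'\in K$. Apply (5) to $\bar x+\tau p$, $\bar x+\tau p'$ and $\tau v$, divide by $\tau$, and let $\tau\downarrow0$.

(b) If $(u,s)$ is complementary, then $u$ solves $\mathrm{NCP}_K(l+q)$ for $q=s-lu$. A Lipschitz constant $\kappa$ therefore gives

$$\|u-u'\|\le\kappa\|l(u-u')+s'-s\|$$

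for any two complementary pairs. This inequality passes to $\mathcal C$. ∎

The converse of (b) will follow from Corollary 5.1. The next example shows that (6) is strictly weaker than uniform nonsingularity, even for linear maps.

**Example 3.1.** Let $K=\{x\in\mathbb R^3:x_0\ge(x_1^2+x_2^2)^{1/2}\}$. For a continuous strictly increasing function $g:\mathbb R\to\mathbb R$, define

$$f(x)=\big(4x_1-x_0,\ \ 8x_1-4x_0,\ \ x_2+g(x_2)\big).$$

Consider the Jordan frame $\frac12(1,0,\pm1)$, whose off-diagonal Peirce space is spanned by $(0,1,0)$. If $x-y=\tau(8,1,0)$, then $f(x)-f(y)=-\tau(4,24,0)$. The choice $d_1=d_2=\frac12$, $d_{12}=24$ makes the left side in Definition 3.1 vanish. Hence $f$ is not uniformly nonsingular on any nonempty open set.

Every $(u,v)\in\mathcal C$ satisfies $\langle u,v\rangle\ge0$, and satisfies $v\in K$ if $u\in\operatorname{int}K$. Indeed, both statements hold on $\Delta(K)$ and pass to its closure. Suppose that $u=x-y\ne0$, $v=f(y)-f(x)$ and $(u,v)\in\mathcal C$. Then

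$$0\le\langle u,v\rangle=(u_0^2-u_1^2-u_2^2)-7u_1^2-u_2\big(g(x_2)-g(y_2)\big),$$

which forces $u_0^2>u_1^2+u_2^2$. After exchanging $x$ and $y$ if necessary, $u\in\operatorname{int}K$ and hence $v\in K$. But $(2,-1,0)\in K$ and $\langle(2,-1,0),v\rangle=-2u_0<0$, a contradiction.

By the inclusion in Proposition 3.1, $f$ has the local uniqueness property. When $g(\xi)=\xi$, the map $f$ is linear, and compactness of the unit sphere gives $\alpha(f)>0$. In that case (6) holds with a single constant on all of $K$.

## 4. Applications to nonlinear complementarity problems

### 4.1. Semimonotonicity

**Definition 4.1.** A pair $(z,x)$ of points of $K$ *descends on* a face $F$ if

$$0\ne x-z\in F\qquad\text{and}\qquad f(z)-f(x)\in F^\sharp .$$

The transformation $f$ is **strictly semimonotone** if no pair descends on any face.

For a matrix acting on the orthant, this is the usual notion. The following lemma is a form of the covering-vector argument of Karamardian [11].

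**Lemma 4.1.** *Let $F\ne\{0\}$ be a face, let $\delta>0$, and put $B=\{u\in F:\langle d,u\rangle=\delta\}$. For every continuous $g:B\to\mathbb E$, there is $u\in B$ such that either*

(a) *$\langle g(u),v\rangle>0$ for all $v\in F\setminus\{0\}$, or*

(b) *$-g(u)\in F(u)^\sharp$.*

*Proof.* A continuous variational inequality on a nonempty compact convex set has a solution [5, Corollary 2.2.5]. Thus some $u\in B$ satisfies $\langle g(u),v-u\rangle\ge0$ for all $v\in B$. Put $\lambda=\langle g(u),u\rangle/\delta$. Then $g(u)-\lambda d$ belongs to $F^\sharp$ and is orthogonal to $u$. If $\lambda>0$, then (a) holds. If $\lambda\le0$, then (b) follows from (3). ∎

The next proof adapts the minimal-element argument that Gale and Nikaido [7] used for differentiable maps on rectangles. Lemma 4.1 takes the place of their condition on the Jacobian.

**Proposition 4.1.** *Local uniqueness implies strict semimonotonicity.*

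*Proof.* If $(z,x)$ descends on $F$, then both $z$ and $x$ solve the subproblem $(z,F)$ of $f+q$ with $q=-f(x)$. Hence no neighborhood from Definition 3.2 contains a descending pair.

Suppose that a descending pair exists. Choose a face $F$ of least dimension on which some pair $(z,x^0)$ descends, and set

$$S=\{x:(z,x)\text{ descends on }F,\ \langle d,x\rangle\le\langle d,x^0\rangle\}.$$

The set $S\cup\{z\}$ is compact, and $S$ misses a neighborhood of $z$. Thus $S$ is nonempty and compact. Let $\bar x$ minimize $\langle d,\cdot\rangle$ over $S$. The pair $(z,\bar x)$ also descends on $F(\bar x-z)$, so the choice of $F$ forces $\bar x-z\in\operatorname{ri}F$.

Let $U$ be a neighborhood of $\bar x$ as in Definition 3.2. Choose $\delta$ so small that $\bar x-u-z\in\operatorname{ri}F$ and $\bar x-u\in U$ for all $u$ in the set $B$ of Lemma 4.1. Apply that lemma to

$$g(u)=f(\bar x)-f(\bar x-u).$$

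Alternative (b) would make $(\bar x-u,\bar x)$ a descending pair in $U$. Hence (a) holds, and

$$f(z)-f(\bar x-u)=\big(f(z)-f(\bar x)\big)+g(u)\in F^\sharp .$$

So $\bar x-u\in S$, although $\langle d,\bar x-u\rangle=\langle d,\bar x\rangle-\delta$. This contradicts the choice of $\bar x$. ∎

**Lemma 4.2.** *Let $f$ be strictly semimonotone. For every $z\in K$, every face $F\ne\{0\}$ and every $\delta>0$, there is $u\in F$ with $\langle d,u\rangle=\delta$ and*

$$\langle f(z+u)-f(z),v\rangle>0\qquad\forall v\in F\setminus\{0\}.$$

*Proof.* Apply Lemma 4.1 to $g(u)=f(z+u)-f(z)$. Alternative (b) would make $(z,z+u)$ descend on $F(u)$. ∎

### 4.2. Boundedness of solutions

For matrices, the connection between semimonotonicity and the feasibility and solvability of all principal subproblems is due to Cottle [3]. We use the following nonlinear feasibility condition.

**Definition 4.2.** The transformation $f$ is **boundedly feasible** if for every $R\ge0$ there is $\rho(R)\ge R$ such that each subproblem $(b,F)$ of $f$ with $\|b\|\le R$ has a feasible point of norm at most $\rho(R)$.

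No restriction is placed on the growth of $\rho$.

**Lemma 4.3.** *Suppose that the faces of $K$ form a closed family and that $f$ is strictly semimonotone. If all subproblems of $f$ are feasible, then $f$ is boundedly feasible.*

*Proof.* Otherwise there are subproblems $(b_k,F_k)$, with $b_k$ bounded, that have no feasible point of norm at most $k$. Passing to a subsequence, assume $b_k\to b$ and $F_k\to F$.

There is $u\in F$ such that $\langle f(b+u),v\rangle>0$ for all $v\in F\setminus\{0\}$. If $F\ne\{0\}$, this follows by applying Lemma 4.2 at a feasible point of $(b,F)$. If $F=\{0\}$, take $u=0$.

Choose $u_k\in F_k$ with $u_k\to u$. For large $k$ the point $b_k+u_k$ is not feasible, so some unit vector $v_k\in F_k$ satisfies $\langle f(b_k+u_k),v_k\rangle<0$. A cluster point of $v_k$ is a unit vector $v\in F$ with $\langle f(b+u),v\rangle\le0$, a contradiction. ∎

Both estimates below are proved by moving a base point towards $x$ in steps of controlled size. Each step lowers the dimension of the face containing the remaining difference, so at most $n$ steps are needed. We write $\rho^{j}$ for the $j$-fold iterate of $\rho$.

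**Proposition 4.2.** *Let $f$ be strictly semimonotone and boundedly feasible. If*

$$b\in K,\qquad\|b\|\le R,\qquad x\in b+K,\qquad -f(x)\in F(x-b)^\sharp,$$

*then $\|x\|\le\rho^{n}(R)$.*

*Proof.* Starting from $b_0=b$, we construct points $b_j\in K$ with $\|b_j\|\le\rho^j(R)$ and $x-b_j\in K$, such that the faces $F_j=F(x-b_j)$ decrease strictly.

Suppose that $b_j$ has been constructed and $F_j\ne\{0\}$. Choose a feasible point $w$ of $(b_j,F_j)$ with $\|w\|\le\rho^{j+1}(R)$. Since $F_j\subseteq F_0$, we have $f(w)-f(x)\in F_j^\sharp$. The pair $(w,x)$ does not descend, so $x-w\notin F_j\setminus\{0\}$. In particular, $x-w\notin\operatorname{ri}F_j$.

On the other hand, $x-b_j\in\operatorname{ri}F_j$ and $x-w\in\operatorname{span}F_j$. The segment $[b_j,w]$ therefore contains a point $b_{j+1}$ with

$$x-b_{j+1}\in F_j\setminus\operatorname{ri}F_j .$$

This point lies in $K$, has norm at most $\rho^{j+1}(R)$, and gives $\dim F_{j+1}<\dim F_j$.

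For some $j\le n$ we reach $F_j=\{0\}$, which means $x=b_j$. ∎

Call a linear map $A$ a *regularizer* of $K$ if $A(K)\subseteq K^\sharp$ and $\langle Av,v\rangle>0$ for all $v\in K\setminus\{0\}$. The map $x\mapsto\langle d,x\rangle d$ is always a regularizer. The identity is one whenever $K\subseteq K^\sharp$.

**Proposition 4.3.** *Let $f$ be strictly semimonotone, let $A$ be a regularizer, and let $t>0$. Then the set*

$$\{x\in K:-(f(x)+tAx)\in F(x)^\sharp\}$$

*is bounded.*

*Proof.* Let $\gamma>0$ be the minimum of $\langle Av,v\rangle$ over unit vectors $v\in K$. Fix $x$ in the set and put $b_0=0$.

Suppose that $b_j\in K$, $x-b_j\in F(x)$ and $F_j:=F(x-b_j)\ne\{0\}$. Since $(b_j,x)$ does not descend on $F_j$, some unit vector $v\in F_j$ satisfies

$$\langle f(b_j),v\rangle<\langle f(x),v\rangle\le-t\langle Ax,v\rangle .$$

By pointedness, there is a largest $\theta\ge0$ with $x-b_j-\theta v\in F_j$. Put $b_{j+1}=b_j+\theta v$. Then $x-b_{j+1}\in F_j\setminus\operatorname{ri}F_j$. Also $x-\theta v\in K$, so $\langle A(x-\theta v),v\rangle\ge0$ and

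$$\theta\gamma\le\langle Ax,v\rangle\le\|f(b_j)\|/t .$$

Consequently $\|b_{j+1}\|\le\sigma(\|b_j\|)$ for the nondecreasing function

$$\sigma(R):=R+\frac1{t\gamma}\max\{\|f(y)\|:y\in K,\ \|y\|\le R\}.$$

The dimension of $F_j$ drops at each step, so $x=b_j$ for some $j\le n$. Hence $\|x\|\le\sigma^n(0)$. ∎

## 5. GUS-property

As in [16, 19], we work with the normal map

$$N(z):=f(\Pi_Kz)+z-\Pi_Kz .$$

By Moreau's decomposition, $z\mapsto\Pi_Kz$ is a bijection from $N^{-1}(-q)$ onto the solution set of $\mathrm{NCP}_K(f+q)$. Its inverse is $x\mapsto x-f(x)-q$.

**Lemma 5.1.** *If $f$ has the local uniqueness property, then $N$ is a local homeomorphism of $\mathbb E$. If, in addition, the set*

$$X:=\{x\in K:-f(x)\in F(x)^\sharp\}$$

*is bounded, then $\mathrm{NCP}_K(f)$ has exactly one solution.*

*Proof.* Let $U$ be a neighborhood from Definition 3.2. Suppose that $z,z'\in\Pi_K^{-1}(U)$ and $N(z)=N(z')$. Then $\Pi_Kz$ and $\Pi_Kz'$ solve the same problem, so they coincide, and hence $z=z'$. Thus $N$ is continuous and locally injective. By invariance of domain, it is a local homeomorphism.

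Put $\bar s=\|f(0)\|$ and $L=\{-sd:0\le s\le\bar s\}$. If $N(z)=-sd\in L$ and $x=\Pi_Kz$, then $f(x)+sd\perp F(x)$ by (3). Hence $x\in X$. Since $z=x-f(x)-sd$, the closed set $Z=N^{-1}(L)$ is bounded.

The restriction $N:Z\to L$ is a local homeomorphism from a compact metric space to a connected one. Its fibers therefore all have the same finite cardinality.

We count the fiber over $-\bar sd$. Since $f(0)+\bar sd\in K^\sharp$, the origin solves $\mathrm{NCP}_K(f+\bar sd)$. Any other solution $x$ would satisfy

$$f(0)-f(x)=\big(f(0)+\bar sd\big)-\big(f(x)+\bar sd\big)\in F(x)^\sharp,$$

so $(0,x)$ would descend. Proposition 4.1 excludes this. That fiber is a singleton, and hence so is $N^{-1}(0)$. ∎

**Theorem 5.1.** *Let $K$ be a pointed closed convex cone and let $f:K\to\mathbb E$ be continuous. If $f$ has the local uniqueness property and is boundedly feasible, then every subproblem of $f$ has exactly one solution. In particular, $\mathrm{NCP}_K(f)$ has exactly one solution.*

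*Proof.* Fix $(b,F)$; the case $F=\{0\}$ is trivial. By Propositions 4.1 and 4.2, the set

$$\{u\in F:-f(b+u)\in F(u)^\sharp\}$$

is bounded. By Remark 3.1, Lemma 5.1 applies to $u\mapsto f(b+u)$ on the cone $F$. ∎

The hypotheses are also necessary in the following sense. Statement (i) below is a nonlinear counterpart of the ultra GUS-property of Gowda and Sznajder [9].

**Theorem 5.2.** *For a pointed closed convex cone $K$ and a continuous $f:K\to\mathbb E$, the following are equivalent.*

(i) *For every $q$, each subproblem $(b,F)$ of $f+q$ has exactly one solution. These solutions are bounded, uniformly in $F$, when $(b,q)$ ranges over a bounded set.*

(ii) *$f$ has the local uniqueness property, and $f+q$ is boundedly feasible for every $q$.*

*If the faces of $K$ form a closed family, in particular if $K$ is symmetric or polyhedral, these statements are also equivalent to each of the following.*

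(iii) *For every $q$, each subproblem of $f+q$ has exactly one solution.*

(iv) *$f$ has the local uniqueness property, and for every $q$ each subproblem of $f+q$ is feasible.*

*Proof.* The implications (i)⇒(ii) and (i)⇒(iii)⇒(iv) are immediate.

Assume (ii). Theorem 5.1 gives existence and uniqueness. Let $\|b\|,\|q\|\le R$, and let $x$ solve the subproblem $(b,F)$ of $f+q$. By (3),

$$-(f(x)-Rd)=(q+Rd)-(f(x)+q)\in F(x-b)^\sharp .$$

Proposition 4.2, applied to $f-Rd$, bounds $\|x\|$ in terms of $R$ alone. This proves (i).

If the faces form a closed family, (iv)⇒(ii) follows from Proposition 4.1 and Lemma 4.3. ∎

**Lemma 5.2.** *Suppose that (i) holds and that $f$ is locally nonsingular. Fix $(b,F)$, and let $x(q)$ solve this subproblem of $f+q$. For every $\bar q$ and every $0<\alpha<\alpha_f(x(\bar q))$, the map $x(\cdot)$ is Lipschitz near $\bar q$ with constant $1/\alpha$.*

*Proof.* The map $x(\cdot)$ is locally bounded and has a closed graph, so it is continuous. For $q,q'$ near $\bar q$, the points $x=x(q)$ and $y=x(q')$ lie in a neighborhood on which (5) holds. By Proposition 3.1,

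$$\big(x-y,\ f(y)+q'-f(x)-q\big)\in\mathcal C .$$

Thus (5) gives $\|q-q'\|\ge\alpha\|x-y\|$. ∎

We next show that an integral condition of the kind introduced by Hadamard [10] guarantees feasibility.

**Corollary 5.1.** *Suppose that $\alpha_f(x)\ge\omega(\|x\|)$ on $K$, where $\omega:[0,\infty)\to(0,\infty)$ is continuous and $\int_0^\infty\omega=\infty$. Then (i) of Theorem 5.2 holds, so $f$ has the GUS-property. If $\omega$ is a constant $\alpha$, then the solution of each subproblem satisfies*

$$\|x(q)-x(q')\|\le\|q-q'\|/\alpha\qquad\forall q,q'\in\mathbb E.$$

*Proof.* Proposition 3.1 gives local uniqueness. Define

$$\Omega(r)=\frac1{2\|d\|}\int_0^r\omega,\qquad g(x)=f(x)-\Omega(\|x\|)\,d .$$

Near any $\bar x$, the subtracted term is Lipschitz with constant $\frac34\omega(\|\bar x\|)$. Hence $g$ is locally nonsingular, and therefore strictly semimonotone.

Fix $q$ and $R$. Since $\Omega$ is increasing and unbounded, we can choose $\delta>0$ such that

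$$\Omega(\delta/\|d\|)\ge\|g(b)+q\|\qquad\text{for all }b\in K\text{ with }\|b\|\le R .$$

Consider $(b,F)$ with $\|b\|\le R$. If $F=\{0\}$, then $b$ is feasible. Otherwise Lemma 4.2 gives $w\in b+F$ with $\langle d,w-b\rangle=\delta$ and $g(w)-g(b)\in F^\sharp$. We have $\delta/\|d\|\le\|w\|\le R+\delta$, and

$$f(w)+q=\big(g(w)-g(b)\big)+\big(g(b)+q+\Omega(\|w\|)d\big)\in F^\sharp+K^\sharp=F^\sharp .$$

Thus $f+q$ is boundedly feasible, and Theorem 5.2 applies.

For constant $\omega$, apply Lemma 5.2 along the segment $[q,q']$ with any constant $\alpha'<\alpha$, and let $\alpha'\uparrow\alpha$. ∎

*Remark 5.1.* By Proposition 3.2, a uniformly nonsingular transformation satisfies this hypothesis with constant $\omega$. Corollary 5.1 therefore contains Theorem 5.1 of [1] and shows that differentiability is not needed there. Example 3.1 shows that the containment is strict even for linear maps. Combined with Proposition 3.3, the corollary also shows that $\alpha(l)>0$ is equivalent to the Lipschitzian GUS-property of $l$.

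**Corollary 5.2.** *Let $f$ be continuously differentiable on an open set containing $K$. The following are equivalent.*

(a) *Statement (i) of Theorem 5.2 holds, and the solution of each subproblem is locally Lipschitz in $q$.*

(b) *$Jf(x)$ has the Lipschitzian GUS-property for every $x\in K$, and $f+q$ is boundedly feasible for every $q$.*

*Proof.* The implication (b)⇒(a) follows from Propositions 3.1 and 3.3, Theorem 5.2 and Lemma 5.2.

Assume (a). Bounded feasibility is immediate. Fix $\bar x\in K$, and let $\kappa$ be a Lipschitz constant for the solution of the subproblem $(\bar x,K)$ near $q=-f(\bar x)$. If $(u,s)$ is a complementary pair of $K$ and $\tau>0$, then $\bar x+\tau u$ solves this subproblem for $q=\tau s-f(\bar x+\tau u)$. Comparing two such pairs, dividing by $\tau$ and letting $\tau\downarrow0$ gives

$$\|u-u'\|\le\kappa\|Jf(\bar x)(u-u')+s'-s\| .$$

Hence $\alpha(Jf(\bar x))>0$, and Remark 5.1 applies. ∎

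We now drop feasibility. The method of approximating a map by injective ones is familiar from weak univalence [8] and from the regularization of $\mathbf P_0$-functions on the orthant [4]. Proposition 4.3 supplies the bound needed to use it on a general cone.

**Theorem 5.3.** *Let $K$ be a pointed closed convex cone, let $f:K\to\mathbb E$ be continuous, and let $A$ be a regularizer of $K$. Suppose that $f$ and $f+t_kA$ have the local uniqueness property for some sequence of positive numbers $t_k\to0$. Then:*

(a) *For every $q$, each subproblem of $f+q$ has at most one solution.*

(b) *Each $\mathrm{NCP}_K(f+t_kA)$ has exactly one solution $x^k$. If $\mathrm{NCP}_K(f)$ is solvable, then $x^k$ converges to its solution. Otherwise $\|x^k\|\to\infty$.*

*Proof.* By Propositions 4.1 and 4.3, Lemma 5.1 applies to $f+t_kA$. Its normal map

$$N_k(z)=N(z)+t_kA\Pi_Kz$$

therefore has exactly one zero $z^k$, and $x^k=\Pi_Kz^k$.

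Let $z^*$ be any zero of $N$. Since $N$ is a local homeomorphism, there are a closed ball $D$ about the origin and a continuous map $h:D\to\mathbb E$ with $h(0)=z^*$ and $N(h(v))=v$. For large $k$, the map

$$v\mapsto-t_kA\Pi_Kh(v)$$

sends $D$ into itself. By Brouwer's theorem it has a fixed point $v^k$, and $\|v^k\|=O(t_k)$. Then $N_k(h(v^k))=0$, so $z^k=h(v^k)\to z^*$.

The sequence $z^k$ does not depend on $z^*$. Hence $N$ has at most one zero, and $x^k$ converges to the solution when one exists. Conversely, every cluster point of $x^k$ solves $\mathrm{NCP}_K(f)$. This proves (b), together with uniqueness for $\mathrm{NCP}_K(f)$.

For (a), apply this conclusion to $u\mapsto f(b+u)+q$ on a nonzero face $F$. The map $A$ is a regularizer of $F$, and the hypotheses are inherited by Remark 3.1. ∎

**Corollary 5.3.** *For every $q$, the problem $\mathrm{NCP}_K(f+q)$ has at most one solution under either of the following assumptions.*

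(a) *$K$ is symmetric, $f$ is continuous, and $f$ is uniformly nonsingular on some neighborhood of each point of $K$, with a constant depending on the point.*

(b) *$f$ is continuously differentiable on an open set containing $K$, and there are a regularizer $A$ and $t_0>0$ such that $Jf(x)+tA$ has the Lipschitzian GUS-property for all $x\in K$ and $0\le t\le t_0$.*

*Proof.* Use Proposition 3.2 with $A=I$ in case (a), and Proposition 3.3 in case (b). Then apply Proposition 3.1 and Theorem 5.3. ∎

On the orthant with $A=I$, assumption (b) says that every Jacobian is a **P**-matrix. In that case the conclusion is a classical consequence of [7].

Three examples show the role of the hypotheses.

**Example 5.1** (Feasibility of (1) alone is insufficient). On $\mathbb R^2_+$, let $f(x)=(x_2-\exp(-x_1),\,x_2)$. Every Jacobian is a **P**-matrix, and $\mathrm{NCP}_K(f+q)$ is feasible for every $q$. However, a solution of $\mathrm{NCP}_K(f)$ would have $x_2=0$ and hence $f_1(x)<0$. So no solution exists.

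**Example 5.2** (The integral condition is sharp). Let $\omega$ be positive and continuous with $\int_0^\infty\omega<\infty$. On $K=\mathbb R_+$, the function $f(x)=-\int_x^\infty\omega$ has modulus $\alpha_f=\omega$. It is negative everywhere, so (1) has no solution.

**Example 5.3** (Pointedness is needed). Let $K=\mathbb E=\mathbb C$ and $f(z)=\int_0^z\exp(\zeta^2)\,d\zeta$. The only face is $K$, and every subproblem of $f+q$ is the equation $f(z)=-q$. The function $f$ is locally injective. It is also surjective: it is odd and vanishes at $0$, so omitting one value would mean omitting two, contrary to Picard's theorem. Thus (ii) of Theorem 5.2 holds. But a transcendental entire function is not injective, so (i) fails.

## 6. Conclusion

For continuous transformations on pointed cones, local uniqueness and bounded feasibility characterize the unique, locally bounded solvability of all subproblems. This extends the theorem of Chua, Lin and Yi beyond symmetric cones and removes both differentiability and the uniform constant. Local uniqueness that persists under regularization gives at most one solution without any feasibility assumption. We have not determined whether local uniqueness of $f$ alone, with neither feasibility nor regularization, always gives this last conclusion.

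## References

[1] C. B. Chua, H. Lin, and P. Yi. Uniform nonsingularity and complementarity problems over symmetric cones. Research report, Nanyang Technological University, Singapore, July 2009.

[2] C. B. Chua and P. Yi. A continuation method for nonlinear complementarity problems over symmetric cones. *SIAM J. Optim.*, 20:2560–2583, 2010.

[3] R. W. Cottle. Completely-Q matrices. *Math. Program.*, 19:347–351, 1980.

[4] F. Facchinei and C. Kanzow. Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM J. Control Optim.*, 37:1150–1161, 1999.

[5] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

[6] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[7] D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Math. Ann.*, 159:81–93, 1965.

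[8] M. S. Gowda and R. Sznajder. Weak univalence and connectedness of inverse images of continuous functions. *Math. Oper. Res.*, 24:255–261, 1999.

[9] M. S. Gowda and R. Sznajder. Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. *Math. Oper. Res.*, 31:109–123, 2006.

[10] J. Hadamard. Sur les transformations ponctuelles. *Bull. Soc. Math. France*, 34:71–84, 1906.

[11] S. Karamardian. The complementarity problem. *Math. Program.*, 2:107–129, 1972.

[12] M. Kojima and R. Saigal. On the number of solutions to a class of complementarity problems. *Math. Program.*, 21:190–203, 1981.

[13] L. Kong, L. Tunçel, and N. Xiu. Homogeneous cone complementarity problems and P properties. arXiv:0904.1827.

[14] Y. Lim. Geometric means on symmetric cones. *Arch. Math.*, 75:39–45, 2000.

[15] J. Ma and D. Sun. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

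[16] N. Megiddo and M. Kojima. On the existence and uniqueness of solutions in nonlinear complementarity theory. *Math. Program.*, 12:110–130, 1977.

[17] X.-H. Miao and J.-S. Chen. Lipschitz continuity of the solution mapping of symmetric cone complementarity problems. *Abstr. Appl. Anal.*, Article 130682, 2012.

[18] J. J. Moré. Classes of functions and feasibility conditions in nonlinear complementarity problems. *Math. Program.*, 6:327–338, 1974.

[19] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17:691–714, 1992.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] R. Sznajder, M. S. Gowda, and J. Tao. On the uniform nonsingularity property for linear transformations on Euclidean Jordan algebras. *J. Optim. Theory Appl.*, 153:306–319, 2012.
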